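# Characterizations of solution mappings and solution arcs for finite dimensional concave generalized vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu, Han and Huang obtained semicontinuity results for set-valued vector equilibrium problems by assuming strict cone-concavity instead of monotonicity. We ask which solution mappings and solution sets such assumptions produce, for compact convex feasible sets in finite dimensional spaces. A nonempty compact set is the graph of the $f$-solution mapping of a concave problem if and only if it equals its functional biconvex hull, and the concavity can be made strict when the $f$-solutions are unique. For single-valued concave problems the criterion is polyconvexity. For strictly concave problems whose scalarizations are all solvable, we characterize the arcs that occur as weakly efficient solution sets. For the same problems, any two solutions are joined by a path of solutions that visits distinct components of each line section in the order of a separable permutation, and every separable permutation is needed. The Koch curve is the solution set of such a problem with two criteria, but not of a single-valued one.

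*Keywords:* Generalized vector equilibrium problem, solution mapping, biconvexity, polyconvexity, separable permutation.

*2020 MSC:* 49J40, 90C29, 52A30.

## 1. Introduction

Vector equilibrium problems extend the scalar model of Blum and Oettli [3] and are usually studied by scalarization. To each normalized positive functional $f$ one attaches the solution set $Q(f)$ of a scalar problem. Under a convexlikeness assumption, the union of these sets is the weakly efficient solution set. Lu, Han and Huang [11] followed this route for set-valued problems. They replaced the customary monotonicity by strict concavity in the unknown, proved that $Q$ is lower semicontinuous, and derived density and stability results.

Much is also known about the topology of solution sets. We mention connectedness theorems for vector equilibrium problems [6, 8, 18], contractibility theorems in vector and set optimization [5, 15], and conditions under which a Pareto set is homeomorphic to a simplex [7]. These results do not say which mappings $Q$ occur, or how a solution set can lie in space. To our knowledge, these converse questions have not been considered for the problems of [11]. Nor does it seem to be known whether set-valued data produce solution sets that single-valued or monotone data cannot. We give necessary and sufficient conditions, and find a sharp geometric restriction that no topological property of the solution set detects.

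Several of our tools come from other fields. Biconvex hulls go back to Aumann and Hart [1] (see also [12]), laminates are taken from [14], and polyconvexity is due to Ball [2]. The four-point argument in Lemma 5.2 is that of [1, 17]. Extending and localizing directionally convex functions by gluing maxima is a known technique [10, 13], and describing set-valued mappings by biconvex support functions follows Ioffe's theory of fans [9].

Section 2 fixes the assumptions and collects some lemmas. In Section 3, we characterize the mappings $Q$ of concave problems, of single-valued concave problems, and of strictly concave problems with unique $f$-solutions. Without uniqueness, the strictly concave class is determined only up to decreasing limits. In Section 4, we characterize the solution arcs of solvable strictly concave problems, and the polygonal ones in the single-valued case. In Section 5, we determine the orders in which paths of solutions of such problems can be forced to cross a line.

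## 2. Preliminaries

Let $X=\mathbb R^n$ and $Y=\mathbb R^m$ carry Euclidean norms, and let $\Delta$ be a normed space. Let $C\subseteq Y$ be a closed convex pointed cone, $e\in\operatorname{int}C$, and $P\subseteq\Delta$ a convex pointed cone. Put
$$B^*=\{f\in Y^*: f\ge0\text{ on }C,\ f(e)=1\}.$$
The set $K\subseteq X$ is always compact and convex, with more than one point.

Given $S:K\rightrightarrows\Delta$ and $F:K\times\Delta\times K\rightrightarrows Y$, the weakly efficient solutions, the efficient solutions and the $f$-solutions ($f\in B^*$) of the generalized vector equilibrium problem form the sets
$$\begin{aligned}
W&=\{x\in K: F(x,u,y)\cap(-\operatorname{int}C)=\emptyset,\ \forall u\in S(x),\ \forall y\in K\},\\
E&=\{x\in K: F(x,u,y)\cap(-C\setminus\{0\})=\emptyset,\ \forall u\in S(x),\ \forall y\in K\},\\
Q(f)&=\{x\in K: f(F(x,u,y))\subseteq\mathbb R_+,\ \forall u\in S(x),\ \forall y\in K\}.
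\end{aligned}$$
We write $\operatorname{gph}Q=\{(x,f)\in K\times B^*:x\in Q(f)\}$.

**Definition 2.1** ([11]). A set-valued mapping $\Phi$ with values in $Y$ is

(i) *$C$-concave* if $\Phi(tx_1+(1-t)x_2)\subseteq t\Phi(x_1)+(1-t)\Phi(x_2)+C$ for all $x_1\ne x_2$ and $t\in\,]0,1[$, and *strictly $C$-concave* if this holds with $\operatorname{int}C$ in place of $C$;

(ii) *$C$-convexlike* if for all $x_1,x_2$ and $t\in[0,1]$ there is $x_3$ with $t\Phi(x_1)+(1-t)\Phi(x_2)\subseteq\Phi(x_3)+C$;

(iii) *$P$-$C$-increasing* if $u_1-u_2\in P$ implies $\Phi(u_1)\subseteq\Phi(u_2)+C$.

**Definition 2.2.** The problem is *concave* if

(A1) $S$ is continuous and $P$-concave, with nonempty compact values;

(A2) each $F(x,\cdot,y)$ is $P$-$C$-increasing;

(A3) each $F(\cdot,\cdot,y)$ is $C$-concave on $K\times\Delta$;

(A4) $F$ is continuous, with nonempty compact values;

(A5) each $F(x,\cdot,\cdot)$ is $C$-convexlike on $S(x)\times K$.

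It is *strictly concave* if the concavity in (A3) is strict. These are the assumptions of [11, Theorem 3.6] at a fixed parameter.

A problem is *solvable* if $Q(f)\neq\emptyset$ for all $f\in B^*$. It is *single-valued* if $\Delta=\{0\}$ and $F(x,0,y)=\{\varphi(x,y)\}$. It is *monotone* if it is single-valued, $\varphi$ is continuous and $C$-convex in $y$, $\varphi(x,x)=0$, and $\varphi(x,y)+\varphi(y,x)\in-C$.

**Lemma 2.3** ([11, Lemma 3.2]). *Under* (A5), $W=\bigcup_{f\in B^*}Q(f)$.

A function of $(x,f)$ is *biconvex* if it is convex in each variable separately.

**Lemma 2.4.** *For a concave problem, put*
$$g(x,f)=\min\{f(z):z\in F(x,u,y),\ u\in S(x),\ y\in K\}.$$
*Then $-g$ is continuous and biconvex on $K\times B^*$, and $\operatorname{gph}Q=\{g\ge0\}$. If the problem is strictly concave, then each $g(\cdot,f)$ is strictly concave.*

*Proof.* Continuity follows from Berge's theorem, and only the concavity in $x$ needs an argument. Let $x=tx_1+(1-t)x_2$ with $x_1\ne x_2$ and $0<t<1$, and let $z\in F(x,u,y)$ attain the minimum. By (A1), $u\in tu_1+(1-t)u_2+P$ with $u_i\in S(x_i)$. By (A2) and (A3),
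$$z\in tF(x_1,u_1,y)+(1-t)F(x_2,u_2,y)+C,$$
with $\operatorname{int}C$ in the strict case. Now apply $f$. □

**Definition 2.5.** The *finite laminates* on $X\times Y^*$ are defined recursively. Every Dirac measure is one. If $\mu_1,\mu_2$ are finite laminates whose barycenters have the same $x$ or the same $f$, then so is each convex combination of $\mu_1$ and $\mu_2$. For a nonempty compact set $G\subseteq K\times B^*$, put
$$h_G(z)=\inf\Big\{\int\operatorname{dist}(\cdot,G)\,d\mu:\ \mu\text{ is a finite laminate with barycenter }z\Big\}.$$
The *functional biconvex hull* of $G$ is $\widehat G=\{h_G=0\}$.

The next lemma is a version of a known duality [12, 13, 14]. We prove it because our functions are defined only on $K\times B^*$.

**Lemma 2.6.** *The function $h_G$ is nonnegative, biconvex and $1$-Lipschitz, and $G\subseteq\widehat G\subseteq K\times B^*$. If $w$ is continuous and biconvex on $K\times B^*$ and $w\le0$ on $G$, then $w\le0$ on $\widehat G$.*

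*Proof.* Combining laminates gives biconvexity, and translating them gives the Lipschitz bound. By induction, finite laminates satisfy Jensen's inequality for biconvex functions on $X\times Y^*$. Applied to $\rho=\operatorname{dist}(\cdot,K\times B^*)$, this yields $\rho\le h_G\le\operatorname{dist}(\cdot,G)$, which proves the inclusions.

Let $\varepsilon>0$. Let $\alpha$ be the projection onto $\operatorname{aff}K$ followed by a slight contraction towards a relative interior point of $K$, and define $\beta$ likewise for $B^*$. For some $\delta>0$, the function $w_1(x,f)=w(\alpha x,\beta f)$ is defined and biconvex on $\{\rho\le\delta\}$. We may assume that $|w_1-w|\le\varepsilon$ on $K\times B^*$.

Take $M>\max|w|$. Put $v=\max\{w_1,2M\rho/\delta-M\}$ on $\{\rho\le\delta\}$ and $v=2M\rho/\delta-M$ elsewhere. Near $\{\rho=\delta\}$ the second term is the larger, so $v$ is continuous and biconvex on $X\times Y^*$. It equals $w_1$ on $K\times B^*$ and has linear growth. Hence $v\le2\varepsilon+N\operatorname{dist}(\cdot,G)$ for some $N$. Jensen's inequality gives $v\le2\varepsilon+Nh_G$, and so $w\le3\varepsilon$ on $\widehat G$. □

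The *direct sum* of two permutations places the second after and above the first, and the *skew sum* places it after and below. A permutation is *separable* if these operations build it from the one-element permutation.

**Lemma 2.7** ([4]). *A permutation is separable if and only if it has no subsequence ordered as $2413$ or $3142$.*

## 3. Solution mappings

In this section, we determine the possible graphs of $Q$, first for set-valued and then for single-valued problems.

**Lemma 3.1.** *Let $h:K\times B^*\to\mathbb R_+$ be continuous and biconvex, and Lipschitz in $f$ uniformly in $x$. Then there is a concave problem with $g=-h$ such that all values of $F$ contain $0$. It is strictly concave if each $h(\cdot,f)$ is strictly convex.*

*Proof.* Take $\Delta=\{0\}$ and $F(x,0,y)=\Phi(x)$, where
$$\Phi(x)=\{z\in Y:\ |z|\le R,\ f(z)\ge-h(x,f),\ \forall f\in B^*\}$$
and $R\ge|e|$ is chosen below. These sets are compact and convex and contain $0$. Thus (A1), (A2) and (A5) hold.

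At each $f_0\in B^*$, the function $h(x,\cdot)$ has a subgradient $p\in Y$ whose norm is at most the Lipschitz constant. The vector $z=-p+(f_0(p)-h(x,f_0))e$ satisfies $f(z)\ge-h(x,f)$ on $B^*$, with equality at $f_0$. Choose $R$ to bound all these vectors. Then $\min f(\Phi(x))=-h(x,f)$.

The graph of $\Phi$ is compact. If $z\in\Phi(x)$ and $0<\delta<1$, then $(1-\delta)z+\delta e\in\Phi(x')$ for all $x'$ near $x$. This proves (A4).

Finally, let $z\in\Phi(tx_1+(1-t)x_2)$, where $x_1\neq x_2$ and $0<t<1$, and put $Z=t\Phi(x_1)+(1-t)\Phi(x_2)$. Then $f(z-\delta e)\ge\min f(Z)$ for all $f\in B^*$, with $\delta=0$. In the strict case this holds with some $\delta>0$, because $B^*$ is compact. By separation, $z-\delta e\in Z+C$. This gives (A3) and its strict form. □

Consider finitely many points $(x_i,f_i)\in K\times B^*$ with weights $\lambda_i>0$ of sum $1$ and mean $(\bar x,\bar f)$. We call this family *uncorrelated* if
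$$\sum_i\lambda_i\,(x_i-\bar x)\otimes(f_i-\bar f)=0.\tag{3.1}$$
A compact set $G\subseteq K\times B^*$ is *polyconvex* if it contains the mean of every uncorrelated family of its points.

**Lemma 3.2.** *If $a:K\to Y$ is $C$-concave, then every uncorrelated family satisfies*
$$\sum_i\lambda_if_i(a(x_i))\le\bar f(a(\bar x)).$$
*The inequality is strict if $a$ is strictly $C$-concave and the $x_i$ are not all equal.*

*Proof.* The point $\bar x$ lies in the relative interior of $K'=\operatorname{conv}\{x_i\}$. Since $B^*$ spans $Y^*$, the restriction of $a$ to $K'$ is Lipschitz near $\bar x$. Let $T$ be a limit of its derivatives at points of differentiability tending to $\bar x$. Each $f_i\circ a$ is concave, so
$$f_i(a(x_i))\le f_i(a(\bar x))+f_i(T(x_i-\bar x)).$$
In the strict case this is strict whenever $x_i\ne\bar x$. Multiply by $\lambda_i$ and add. The terms containing $T$ sum to zero by (3.1). □

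**Theorem 3.3.** *For a nonempty compact set $G\subseteq K\times B^*$, the following are equivalent:*

(i) *$G=\operatorname{gph}Q$ for a concave problem;*

(ii) *$\widehat G=G$;*

(iii) *$G$ is the intersection of a decreasing sequence of graphs $\operatorname{gph}Q_k$ of strictly concave problems.*

*If $G$ has at most one point over each $f\in B^*$, they are also equivalent to*

(iv) *$G=\operatorname{gph}Q$ for a strictly concave problem with $E=W$ and $0\in F(x,u,x)$ for all $x,u$.*

*Proof.* Lemmas 2.4 and 2.6 show that (i) implies (ii). Since the hull preserves inclusions, (iii) implies (ii) as well. Clearly (iv) implies (i).

Assume (ii). Lemma 3.1 with $h=h_G$ gives (i). Let $M=\max_K|x|^2$. Adding $k^{-1}(M-|x|^2)e$ to the mapping $\Phi(x)$ of that lemma gives strictly concave problems whose graphs decrease to $G$. This is (iii).

To prove (iv), put
$$h_1(x,f)=\sum_{k\ge1}2^{-k}\max\Big\{0,\ h_G(x,f)+\frac{|x|^2-M}{k}\Big\}.$$
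On $K\times B^*$ this function is continuous, biconvex and $1$-Lipschitz in $f$, and its zero set is $G$. Every nondegenerate segment in $K\times\{f\}$ contains a nondegenerate closed segment that misses $G$. On that segment the $k$-th term is strictly convex for large $k$. Thus $h_1(\cdot,f)$ is affine on no segment, and so it is strictly convex. Lemma 3.1 with $h=h_1^2$ gives a strictly concave problem with graph $G$.

It remains to show that $W\subseteq E$. Let $x\in Q(f_0)$ and $-c\in\Phi(x)$ with $c\in C$. Then
$$0\le f(c)\le h(x,f)\le|f-f_0|^2,\quad\forall f\in B^*.$$
Applying this to $f_0+t(f-f_0)$ and letting $t\downarrow0$, we get $f(c)=0$ for all $f\in B^*$. Hence $c=0$. □

*Remark 3.4.* If a strictly concave problem satisfies $0\in F(x,u,x)$ for all $x\in K$ and $u\in S(x)$, then $g\le0$, so each $Q(f)$ has at most one point. Theorem 3.3 therefore describes the solution mappings of these problems exactly. As in [11], the further condition $F(x,u,x)\subseteq C$ is not imposed.

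**Theorem 3.5.** *A nonempty compact set $G\subseteq K\times B^*$ equals $\operatorname{gph}Q$ for a single-valued concave problem if and only if it is polyconvex. It suffices to test families of at most $(n+1)m$ points.*

*Proof.* Necessity follows from Lemma 3.2 with $a=\varphi(\cdot,y)$.

For sufficiency, put $J(x,f)=(f,x\otimes f)$. Since $f(e)=1$ on $B^*$, the equality $J(x,f)=\sum\lambda_iJ(x_i,f_i)$ holds exactly when the family is uncorrelated with mean $(x,f)$. The set $J(G)$ lies in an affine space of dimension $(n+1)m-1$. By Carathéodory's theorem and the hypothesis, $J(x,f)\notin\operatorname{conv}J(G)$ whenever $(x,f)\in(K\times B^*)\setminus G$.

On $K\times B^*$, every affine function of $J(x,f)$ has the form $f(a(x))$ with $a:X\to Y$ affine. Let $\mathcal A$ be the set of affine maps $a$ of norm at most $1$ such that $f(a(x))\ge0$ on $G$. It is compact and convex, and separation gives
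$$G=\{(x,f)\in K\times B^*: f(a(x))\ge0,\ \forall a\in\mathcal A\}.$$
By the Hahn–Mazurkiewicz theorem, $\mathcal A$ is a continuous image of $[0,1]$. So there is a continuous surjection $y\mapsto a_y$ from $K$ onto $\mathcal A$. Take $\varphi(x,y)=a_y(x)$. Condition (A5) holds because $\mathcal A$ is convex, and the other conditions are clear. □

**Corollary 3.6.** *Every monotone problem has the same $Q$ and $W$ as some solvable single-valued concave problem.*

*Proof.* A monotone problem is solvable by Ky Fan's inequality. By the Minty lemma [3], $x\in Q(f)$ if and only if $f(\varphi(y,x))\le0$ for all $y\in K$. Lemma 3.2 with $a=-\varphi(y,\cdot)$ shows that $\operatorname{gph}Q$ is polyconvex. Apply Theorem 3.5 and Lemma 2.3. □

## 4. Solution arcs

In this section, we turn these criteria into geometric ones. An *arc* is the image of a continuous injection $\gamma:[0,1]\to X$. A problem is *bicriteria* if $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $e=(1,1)$. In that case we identify $t\in[0,1]$ with $(1-t,t)\in B^*$. In general, for $f_0,f_1\in B^*$ we write $f_t=(1-t)f_0+tf_1$.

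**Definition 4.1.** A *sweep* of a continuous path $q:[0,1]\to X$ is a family of compact convex sets $D_t\ni q(t)$ such that $D_0$ and $D_1$ are singletons and
$$\operatorname{conv}\big(D_s\cup q([s,t])\big)=\operatorname{conv}\big(D_t\cup q([s,t])\big),\quad 0\le s\le t\le1.\tag{4.1}$$
The sweep is *trivial* if $D_t=\{q(t)\}$ for all $t$.

By (4.1), the Hausdorff distance between $D_s$ and $D_t$ is at most $\operatorname{diam}q([s,t])$. Hence every sweep is continuous.

**Lemma 4.2.** *Let $q:[0,1]\to K$ be continuous and $G=\{(q(t),t):0\le t\le1\}$. The sections $D_t=\{x:(x,t)\in\widehat G\}$ form the largest sweep of $q$.*

*Proof.* The sections are compact and convex and contain $q(t)$. Let $s<t$, and let $\xi$ be an affine function that is negative on $D_s\cup q([s,t])$. Choose $t'>t$ such that $\xi(q(r))<0$ for all $r\in[s,t']\cap[0,1]$. The function
$$w(x,r)=\max\{\xi(x),0\}\cdot\max\{t'-r,0\}$$
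is biconvex and vanishes at the points of $G$ with $r\ge s$.

Now $h_G(\cdot,s)$ is positive on the compact set $K\cap\{\xi\ge0\}$. Hence there is $N$ such that $w(x,r)\le Nh_G(x,r)$ for all $x\in K$ and all $r$ near $s$. Put $v=Nh_G$ for $r\le s$ and $v=\max\{Nh_G,w\}$ for $r\ge s$. Then $v$ is continuous and biconvex on $K\times[0,1]$ and vanishes on $G$. By Lemma 2.6 it vanishes on $\widehat G$, so $\xi\le0$ on $D_t$.

By separation, $D_t\subseteq\operatorname{conv}(D_s\cup q([s,t]))$. Reversing the parameter gives the other half of (4.1). If $\xi(q(0))<0$ and $t'>0$ is small, then $w$ itself vanishes on $G$, so $\xi\le0$ on $D_0$. Thus $D_0=\{q(0)\}$, and likewise $D_1=\{q(1)\}$.

Now let $(D'_t)$ be any sweep, and let $\varepsilon>0$. Let $(x_0,t_0)$ maximize
$$\psi(x,t)=h_G(x,t)+\varepsilon(|x|^2+t^2)$$
over the compact set $\Sigma=\{(x,t):x\in D'_t\}$. Suppose that $x_0\ne q(t_0)$. Then $0<t_0<1$. Let $\xi$ be a subgradient of the strictly convex function $\psi(\cdot,t_0)$ at $x_0$. By maximality, $\xi(x)<\xi(x_0)$ for all $x\in D'_{t_0}\setminus\{x_0\}$. In particular, $\xi(q(r))<\xi(x_0)$ for $r$ near $t_0$.

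Let $s$ be near $t_0$, and let $I$ be the closed interval between them. Then $x_0\notin q(I)$, and $x_0$ is an extreme point of
$$\operatorname{conv}(D'_{t_0}\cup q(I))=\operatorname{conv}(D'_s\cup q(I)).$$
Hence $x_0\in D'_s$. So the strictly convex function $\psi(x_0,\cdot)$ has an interior local maximum, which is impossible.

Therefore $x_0=q(t_0)$, and $h_G\le\varepsilon(\max|q|^2+1)$ on $\Sigma$. Letting $\varepsilon\downarrow0$ gives $\Sigma\subseteq\widehat G$. □

For an arc $\gamma$, call $t\in\,]a,b[$ a *cut* of $[a,b]$ if
$$\operatorname{conv}\gamma([a,t])\cap\operatorname{conv}\gamma([t,b])=\{\gamma(t)\}.$$
The arc is *divisible* if every $[a,b]\subseteq[0,1]$ with $a<b$ has a cut. Segments are divisible.

**Lemma 4.3.** *A divisible arc has only the trivial sweep.*

*Proof.* Otherwise let $]a,b[$ be a component of the open set $\{t:D_t\ne\{\gamma(t)\}\}$. Since $D_a$ and $D_b$ are singletons, (4.1) gives $D_t\subseteq\operatorname{conv}\gamma([a,t])\cap\operatorname{conv}\gamma([t,b])$ for $a<t<b$. This is a contradiction at a cut. □

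**Lemma 4.4.** *Suppose that the set $W$ of a solvable concave problem is an arc $\gamma([0,1])$. Choose $f_0,f_1\in B^*$ with $\gamma(0)\in Q(f_0)$ and $\gamma(1)\in Q(f_1)$.*

(i) *There is a nondecreasing $\tau:[0,1]\to[0,1]$ with $\gamma(s)\in Q(f_{\tau(s)})$.*

(ii) *If the problem is strictly concave and $W$ is not a segment, then $g\le0$ and $Q(f_t)=\{\gamma(\sigma(t))\}$ for a continuous nondecreasing surjection $\sigma$ of $[0,1]$. In this case $\tau$ is strictly increasing.*

*Proof.* (i) The mapping $Q$ has compact graph and nonempty convex values, so $\bigcup_{r\le t}Q(f_r)$ is compact and connected. It is therefore an initial subarc, and it equals $W$ for $t=1$. Take $\tau(s)=\min\{t:\gamma(s)\in Q(f_t)\}$.

(ii) Here $\dim K\ge2$. If $g(x,f)>0$, then the arc $W$ contains a neighborhood of $x$ in $K$, which is impossible. So $g\le0$, and each $Q(f)$ is a singleton by strict concavity. The resulting function $\sigma$ has closed graph and is thus continuous. Its fibers are intervals, $\sigma(0)=0$ and $\sigma(1)=1$, so it is nondecreasing and onto. Finally, $\sigma(\tau(s))=s$. □

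**Theorem 4.5.** *A continuous path $q:[0,1]\to K$ is the $f$-solution mapping of a strictly concave bicriteria problem if and only if its only sweep is trivial. Moreover, for an arc $A=\gamma([0,1])\subseteq K$, the following are equivalent:*

(i) *$A=W$ for a solvable strictly concave problem, with some $Y$ and $C$;*

(ii) *$A=W=E$ for a solvable strictly concave bicriteria problem;*

(iii) *the only sweep of $\gamma$ is trivial.*

*In particular, these conditions hold for every divisible arc.*

*Proof.* The first assertion and (iii)⇒(ii) follow from Theorem 3.3 and Lemma 4.2. The implication (ii)⇒(i) is clear, and Lemma 4.3 covers divisible arcs.

Assume (i), with $A$ not a segment. By Lemma 4.4, $\gamma\circ\sigma$ is the $f$-solution mapping of the strictly concave bicriteria problem given by $(f_0,f_1)\circ F$. A nontrivial sweep $(D_s)$ of $\gamma$ would give the nontrivial sweep $(D_{\sigma(t)})$ of $\gamma\circ\sigma$. Hence (iii) holds. □

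**Example 4.6.** Take a triangle with base $[a,b]$ and apex $c$. Remove a wedge running from $c$ to the base, so that two closed triangles remain and meet only at $c$. Regard $[a,c]$ and $[c,b]$ as their bases, and repeat. If the diameters tend to zero, one obtains an arc $\gamma$ that maps each dyadic interval into the corresponding triangle. The Koch curve and Knopp's arcs of positive area arise in this way [16, Chapter 8].

These arcs are divisible. Indeed, the dyadic rational of least order in an interval $]s,t[$ is the midpoint of a dyadic interval containing $[s,t]$, so it is a cut. Thus each of them is the efficient solution set of a solvable strictly concave bicriteria problem in the plane.

For single-valued problems, one cut in each subarc is not enough. We use the following observation. Suppose that $t_i<t$ for $i\in I$, $t_i>t$ for $i\in J$, and that positive numbers $\alpha_i$ satisfy
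$$\sum_I\alpha_i=\sum_J\alpha_i>0,\qquad\sum_I\alpha_ix_i=\sum_J\alpha_ix_i.\tag{4.2}$$
Take weights $\lambda_i$ proportional to $\alpha_i/|t_i-t|$. Then $\sum\lambda_i(t_i-t)=0$ and $\sum\lambda_i(t_i-t)x_i=0$. Hence the family $(x_i,f_{t_i})$ is uncorrelated, with $\bar f=f_t$.

**Theorem 4.7.** *If the set $W$ of a solvable strictly concave single-valued problem is an arc, then every $s\in\,]0,1[$ is a cut of $[0,1]$. Conversely, every polygonal arc in $K$ with this property is the set $W$ of such a problem with two criteria.*

*Proof.* We may assume that $W$ is not a segment. If $s$ is not a cut, write a point other than $\gamma(s)$ as a convex combination from each side. Cancel the smaller of the two weights of $\gamma(s)$. This gives (4.2) with $x_i=\gamma(s_i)$, where $s_i<s_j$ for $i\in I$ and $j\in J$. By Lemma 4.4, we can take $t_i=\tau(s_i)$ and choose $t$ strictly between the two groups. Lemma 3.2 yields $f_t(\varphi(\bar x,y))>0$ for all $y$, contrary to $g\le0$.

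Conversely, let $\gamma$ be affine between the vertices $v_i=\gamma(i/N)$. For $0\le i<N$, the hulls of $\{v_j:j\le i\}$ and $\{v_j:j>i\}$ are disjoint, since a common point would equal every inner point of $[v_i,v_{i+1}]$. Choose an affine function $\eta_i$ that is negative on the first hull and positive on the second. Put $\eta_{-1}=1$ and $\eta_N=-1$.

Let $\Xi$ be the set of pairs $(t,\xi)$ with $\xi\in\bigcup_{i=0}^N[\eta_{i-1},\eta_i]$ and $\xi(\gamma(t))=0$. It is compact, and every $t\in[0,1]$ occurs in it. A function $\xi\in[\eta_{i-1},\eta_i]$ is negative at $v_j$ for $j<i$ and positive for $j>i$. So for $(t,\xi)\in\Xi$, the number $\xi(\gamma(s))$ has the sign of $s-t$, and $\xi\circ\gamma$ has positive slope on each edge containing $\gamma(t)$. By compactness, $\xi(\gamma(s))/(s-t)$ has a positive lower bound. Hence, for some $\varepsilon>0$,
$$(s-t)\,\xi(\gamma(s))\ge\varepsilon|\gamma(s)-\gamma(t)|^2,\quad\forall(t,\xi)\in\Xi,\ \forall s\in[0,1].$$

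Let $\mathcal A$ be the convex hull of the maps
$$x\mapsto\xi(x)(-t,1-t)-\varepsilon|x-\gamma(t)|^2e,\qquad(t,\xi)\in\Xi.$$
It is a finite dimensional compact convex set of strictly $C$-concave maps. Parametrize it by $K$ as in Theorem 3.5. Then $x\in Q(s)$ if and only if $(s-t)\xi(x)\ge\varepsilon|x-\gamma(t)|^2$ for all $(t,\xi)\in\Xi$. This holds for $x=\gamma(s)$, and the choice $t=s$ excludes every other point. □

## 5. Crossing patterns

In this section, we obtain a restriction on solution sets that need not be arcs, and show that it is sharp.

**Definition 5.1.** Let $\gamma$ be a path in a set $W$ and $\ell$ an oriented line. Suppose that $s_1<\dots<s_k$ and that the points $\gamma(s_i)$ lie in pairwise different components of $W\cap\ell$. The permutation sending $i$ to the rank of $\gamma(s_i)$ along $\ell$ is a *crossing pattern* of $\gamma$ in $W$.

**Lemma 5.2.** *Consider a concave problem, $f_0,f_1\in B^*$ and $0\le t_1\le\dots\le t_k\le1$. Suppose that points $a_i\in Q(f_{t_i})$ lie in pairwise different components of $W\cap\ell$. Then their order along $\ell$ is a separable permutation. If the problem is single-valued, the order is increasing or decreasing.*

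*Proof.* No two of the points belong to the same convex set $Q(f)$. In particular, the $t_i$ are distinct.

Suppose that the order is not separable. By Lemma 2.7, after passing to four points and reversing $\ell$ if necessary, we have $a_3<a_1<a_4<a_2$. The function $w(x,t)=\max\{0,-g(x,f_t)\}$ is biconvex and vanishes at each $(a_i,t_i)$. Using these zeros for $i=1,3,4,2$ in turn, we find $\theta_j\in\,]0,1[$ with
$$\begin{aligned}
w(a_1,t_2)&\le\theta_1w(a_1,t_3),&\qquad w(a_1,t_3)&\le\theta_2w(a_4,t_3),\\
w(a_4,t_3)&\le\theta_3w(a_4,t_2),&w(a_4,t_2)&\le\theta_4w(a_1,t_2).
\end{aligned}$$
Thus $w(a_1,t_2)=0$. So $a_1,a_2\in Q(f_{t_2})$, a contradiction.

Now let the problem be single-valued, and suppose that the order is neither increasing nor decreasing. After passing to three points and exchanging $f_0,f_1$ if necessary, we have $a_3=\alpha a_1+(1-\alpha)a_2$ with $0<\alpha<1$. This is a relation of the form (4.2) for every $t\in\,]t_2,t_3[$. By Theorem 3.5, the corresponding mean $\bar x(t)$ lies in $Q(f_t)\cap\ell$. It is continuous in $t$, tends to $a_2$ as $t\downarrow t_2$, and tends to $a_3$ as $t\uparrow t_3$. So $a_2$ and $a_3$ lie in one component of $W\cap\ell$, a contradiction. □

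**Theorem 5.3.** *Consider a solvable concave problem.*

(i) *If it is strictly concave, then any two points of $W$ are joined by a path in $W$ all of whose crossing patterns are separable.*

(ii) *If $W$ is an arc, then all crossing patterns of its injective parametrizations are separable.*

*For single-valued problems, "separable" can be replaced by "increasing or decreasing" in both statements.*

*Proof.* (i) Let $a\in Q(f_0)$ and $b\in Q(f_1)$. The unique maximizer $q(t)$ of $g(\cdot,f_t)$ is continuous in $t$ and belongs to $Q(f_t)$. Follow the segment from $a$ to $q(0)$, then $q$, then the segment from $q(1)$ to $b$. Lemma 5.2 applies to this path.

(ii) Combine Lemmas 4.4(i) and 5.2. □

**Theorem 5.4.** *For every separable permutation $\pi$, there are a solvable strictly concave bicriteria problem in the plane and points $a,b\in W$ such that $\pi$ is a crossing pattern of every path from $a$ to $b$ in $W$.*

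*Proof.* Two divisible arcs whose convex hulls meet only in a common endpoint form a divisible arc. Let $\ell$ be the horizontal axis. Let $\mathcal D$ be the class of divisible polygonal arcs from $(-1,0)$ to $(1,0)$ that lie in $\{|x_1|+|x_2|\le1\}$ and meet $\ell$ in finitely many points. It contains the two-edge arc through $(0,1)$. Let $\Pi$ be the set of crossing patterns on $\ell$ formed by points of these arcs other than their endpoints.

Place half-size copies of two arcs of $\mathcal D$ side by side, so that they meet at the origin. The result belongs to $\mathcal D$. Hence $\Pi$ contains the one-element permutation and is closed under direct sums.

Next, for $A\in\mathcal D$, the arc $-\frac12A$ runs from $(\frac12,0)$ to $(-\frac12,0)$. Attach the following segments, in this order:
$$[(-\tfrac12,0),(0,1)],\quad[(0,-1),(\tfrac12,0)],\quad[(0,1),(1,0)],\quad[(-1,0),(0,-1)].$$
Each meets the convex hull of the arc built so far only at the point of attachment. The final arc belongs to $\mathcal D$, and the old crossing points appear on $\ell$ in reversed positions. So $\Pi$ is closed under reversal of ranks, and hence under skew sums.

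Thus $\pi$ is a crossing pattern of some $A\in\mathcal D$. By Theorem 4.5, $A=W$ for a problem of the required kind. Every path in $A$ from $(-1,0)$ to $(1,0)$ makes its first visits to the points of $A$ in their order along $A$, so it has the pattern $\pi$. □

**Example 5.5.** The standard Koch curve from $(0,0)$ to $(1,0)$ contains no segment. It passes through the points of height $2\sqrt3/27$ with abscissas $10/27$, $1/3$, $2/3$, in this order. By Theorem 5.3 and Corollary 3.6, it is not the set $W$ of any solvable single-valued concave problem, or of any monotone problem. By Example 4.6, it is the set $W$ of a solvable strictly concave problem. So the set-valued model of [11] has solution sets that neither of these classes can produce.

**Example 5.6.** The polygonal arc with vertices
$$(2,0),\ (3,1),\ (4,0),\ (2,-2),\ (0,2),\ (2,-1),\ (3,0)$$
has the crossing pattern $2413$ on the horizontal axis. Hence it is not the set $W$ of any solvable concave problem.

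A sufficiently thin closed tubular neighborhood of this arc is a topological disc. Every path in it from $(2,0)$ to $(3,0)$ meets the axis near $(4,0)$ and later near $(1,0)$. So this disc is not the set $W$ of any solvable strictly concave problem. A round disc is such a set, as $\varphi(x,y)=(1-|x|^2)e$ shows. The restriction in Theorem 5.3 therefore does not follow from any topological property of $W$.

*Remark 5.7.* The necessary conditions in Theorems 4.5, 4.7 and 5.3 involve only two functionals. Passing to $(f_0,f_1)\circ F$ shows that they remain valid when $Y$ is any normed space. We do not know whether every planar arc with only separable crossing patterns satisfies the conditions of Theorem 4.5.
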